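# A phase transition inside the unsatisfiable phase of random $k$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random $k$-SAT formula with $N$ variables and $\alpha N$ clauses is satisfiable with probability $e^{N\Omega(\alpha)+o(N)}$. I prove that for every $k\ge3$ the function $\Omega$ has a singularity at a point $\alpha_{\rm u}$ strictly above the satisfiability threshold $\alpha_{\rm s}$. From this point on, the replica symmetric formula of Altarelli, Monasson and Zamponi is exact. As $k\to\infty$, one has $\alpha_{\rm u}-\alpha_{\rm s}\sim(\log2)^2k^22^{-k-1}$, and between the two thresholds $\Omega$ is a parabola to leading order. In the same limit, after a local average over $\alpha$, the probability that a satisfiable formula is almost entirely frozen grows linearly from 0 to 1 across this interval.

## Introduction

Above the threshold, satisfiable formulæ are rare, but they form a natural ensemble. Chapter 5 of Altarelli's thesis [1], based on [2], studies it with the replica and cavity methods. It finds a replica symmetric (RS) solution describing one cluster of almost completely frozen solutions, and argues that this solution is correct at large $\alpha$. At the threshold, on the other hand, conditioning on satisfiability costs nothing on the exponential scale, and the accepted description breaks replica symmetry.

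How does the Satisfiable Ensemble pass from one description to the other? The RS solution could hold all the way down to the threshold, or it could be an approximation that only improves as $\alpha$ grows. I shall prove that neither happens: it becomes exact at a phase transition inside the UNSAT phase. The proof rests on a by-product of the cavity computation in [1], the slightly non-poissonian distribution of occurrences. Near the threshold, that distribution is less likely than satisfiability itself.

Section 1 defines the problem and states the results. Section 2 gives an upper bound on $\Omega$ and Section 3 a lower bound; together they prove that the transition exists. Section 4 locates it for large $k$ and identifies its order parameter. Section 5 discusses what remains open.

## 1. Statement of the problem and earlier results

### 1.1 The ensembles

Fix $k\ge3$ and put $\varepsilon=2^{-k}$. A random formula has $M=\lfloor\alpha N\rfloor$ clauses, whose $kM$ positions hold independent uniform literals. Let $P_M$ be the probability that it is satisfiable, and $\mathcal P_{\rm Sat}$ its law conditioned on this event. By Theorem 1 of [3], the limit
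$$\Omega(\alpha)=\lim_{N\to\infty}N^{-1}\log P_M$$
exists. Let $b$ be the *backbone* fraction, that is, the fraction of variables taking the same value in all solutions. A new clause destroys satisfiability exactly when all its literals are false in all solutions, so
$$P_{M+1}/P_M=1-\varepsilon\,\mathbb E_{\rm Sat}[b^k].\tag{1}$$
In particular $\Omega$ is continuous.

In [1] the variables of a clause are distinct. This changes $P_M$ by a bounded factor: the number of clauses with a repetition is binomial with bounded mean, and in either model one more clause multiplies $P_M$ by a factor in $[1-\varepsilon,1]$. Hence $\Omega$ is the same in both models.

### 1.2 The replica symmetric solution

The RS solution can be parametrized by a number $G>0$:
$$\rho=\frac1{2e^G-1},\qquad w=\frac{1-\rho}2,\qquad \alpha=\frac{2G(1-w^k)}{k\,w^{k-1}}.\tag{2}$$
Here $\rho$ is the fraction of variables with zero field. The prediction for $\Omega$, equation (9) of [2], is
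$$\omega=-\log\rho-(1+\rho)G+\alpha\log(1-w^k).\tag{3}$$

Differentiation gives $d\omega/dG=(d\alpha/dG)\log(1-w^k)$ and
$$\frac{d\log\alpha}{d\log G}=1-\frac{G}{e^G-1}\cdot\frac{e^G}{2e^G-1}\cdot\frac{k-1+w^k}{1-w^k}.$$
The logarithmic derivatives of the three factors are at most $-1/2$, $-\rho$ and $9\rho/7$. Their product therefore decreases from $k-1$ to 0. So $\alpha(G)$ decreases to a minimum $\alpha_{\min}$ and then increases to infinity.

For $\alpha>\alpha_{\min}$ I always take the larger root $G$. Then $\omega(\alpha)$ is analytic, with derivative $\log(1-w^k)$. Since $\omega\to0$ as $G\to0$, and $\omega$ increases while $\alpha(G)$ decreases, we have $\omega(\alpha_{\min})>0$. Thus $\omega$ has a single zero $\alpha_{\rm a}>\alpha_{\min}$. For $k=3$, $\alpha_{\rm a}\simeq4.396$, the value given by the factorized ansatz of [16].

As in [1], put $\alpha'=\alpha/(1-w^k)$, $q=w^{k-1}$ and $\gamma=k\alpha/(2^k-1)$. Put also $\lambda=k\alpha$. The following identities will be used repeatedly:
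$$\alpha'w^k=\alpha'-\alpha,\qquad \alpha'kq=2G,\qquad w=\rho(e^G-1).\tag{4}$$

### 1.3 Previously established results

The threshold $\alpha_{\rm s}(k)$ exists for all $k\ge3$ [4], so $\Omega=0$ on $(0,\alpha_{\rm s}]$. It is known that $\alpha_{\rm s}(3)<4.267$ [7]. For large $k$ the threshold equals the cavity prediction [5]. The expansion of that prediction, found in [6] and proved in Proposition 3 of [7], gives
$$\alpha_{\rm s}=2^k\log2-\frac{1+\log2}2-\frac{\log2+2(\log2)^2}{8}\,k^2\varepsilon+O(k\varepsilon).\tag{5}$$

Coja-Oghlan, Krivelevich and Vilenchik [8] proved that formulæ from $\mathcal P_{\rm Sat}$ typically have a single cluster when $\alpha$ is a large constant. Feige, Flaxman and Vilenchik [9] proved that the solutions have small diameter once $\alpha\ge(1+o(1))2^k\log2$. A heuristic cavity theory of large deviations is due to Rivoire [10]. The authors of [2] left open whether a solution with broken replica symmetry competes with theirs. I know of no earlier proof that $\Omega$ is singular above $\alpha_{\rm s}$.

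Several tools below are borrowed. Interpolation comes from [11] and [3], and its version with fixed degrees from [12, 13]. Covers are those of [14]. Counting them while controlling the occurrences of literals is the idea of Coja-Oghlan and Panagiotou [15]. The count of pairs of solutions in Lemma 3 is in the spirit of [9].

### 1.4 Results

Define $\alpha_{\rm u}=\inf\{\alpha>\alpha_{\min}:\ \Omega=\omega\text{ on }[\alpha,\infty)\}$.

**Theorem 1.** *For every $k\ge3$, $\alpha_{\rm s}<\alpha_{\rm a}<\alpha_{\rm u}<\infty$. Moreover $\Omega(\alpha_{\rm u})<0$, and $\Omega$ is not analytic at $\alpha_{\rm u}$.*

For large $k$ the relevant scales are
$$D=\tfrac14(\log2)^2k^24^{-k},\qquad \alpha_x=\alpha_{\rm s}+2Dx/\varepsilon .$$

**Theorem 2.** *As $k\to\infty$,*
$$\alpha_{\rm u}=\alpha_{\rm s}+(1+o(1))(\log2)^2k^22^{-k-1},$$
*and for every fixed $x\ge0$*
$$-\frac{\Omega(\alpha_x)}D\longrightarrow\begin{cases}x^2,&x\le1,\\2x-1,&x\ge1.\end{cases}$$

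Call a satisfiable formula *frozen* if $b\ge1-11\varepsilon$. Call it *split* if two of its solutions differ on at least $(1/2-1/k)N$ variables.

**Theorem 3.** *Fix $0\le x_1<x_2$. For large $k$ and $\alpha_{x_1}N\le M\le\alpha_{x_2}N$, a formula from $\mathcal P_{\rm Sat}$ is frozen or split with probability tending to 1 as $N\to\infty$. Average the probability of being frozen over these values of $M$. Its lower and upper limits as $N\to\infty$ both tend, as $k\to\infty$, to*
$$\frac1{x_2-x_1}\int_{x_1}^{x_2}\min(x,1)\,dx .$$

## 2. Upper bound from the distribution of occurrences

This Section bounds the probability of satisfiability given the numbers $d_i^\pm$ of positive and negative occurrences of each variable, and then averages over them. Here $k$ and $\alpha>\alpha_{\min}$ are fixed, and constants may depend on them.

### 2.1 The two distributions of occurrences

Let $\pi$ be the law of two independent Poisson variables $(d^+,d^-)$ of mean $\lambda/2$. The cavity computation of [1] gives another law $\pi^*$. Start from Poisson variables of mean $\alpha'k/2$, mark each occurrence independently with probability $q$, and condition on the marks not having both signs.

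Given $d=(d^+,d^-)$, the last event has probability
$$z(d)=(1-q)^{d^+}+(1-q)^{d^-}-(1-q)^{d^++d^-},$$
and its total probability is $e^{-2G}/\rho$. By (3) and (4), the likelihood ratio is
$$L(d)=\frac{\pi^*(d)}{\pi(d)}=e^{-\omega}(1-w^k)^{\alpha-d^+-d^-}z(d).\tag{6}$$

Under $\pi^*$, the unmarked occurrences of the two signs are independent Poisson variables with total mean $\lambda-(1+\rho)G$. The signed number of marks is independent of them, and equals $j\in\mathbb Z$ with probability $\rho G^{|j|}/|j|!$. The *bias* $\Delta=d^+-d^-$ therefore satisfies
$$\mathbb E_\pi\Delta^2=\lambda,\qquad \mathbb E_{\pi^*}\Delta^2=\lambda+(1+\rho)G^2.\tag{7}$$

### 2.2 Interpolation at fixed occurrences

**Proposition 1.** *Uniformly in the occurrence numbers,*
$$\mathbb P[{\rm SAT}\mid d_1,\dots,d_N]\le e^{N\omega+O(\sqrt N)}\prod_iL(d_i).$$

*Proof.* We may assume that the left side is positive. The conditioned formula is a uniform ordering of the $kM$ occurrences. Group the first $kj$ into $j$ clauses, and turn each of the next $l$ into a unit clause independently with probability $q$. Let $\varphi(j,l)$ be the logarithm of the probability that the result is satisfiable.

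There remain $R=kM-kj-l$ unused occurrences. Consider the fraction of them that are false in all solutions, and let $y$ be its mean conditioned on satisfiability. By exchangeability, the next clause or unit clause may be drawn from the unused occurrences. Jensen's inequality then gives
$$\varphi(j,l+1)-\varphi(j,l)=\log(1-qy),\qquad \varphi(j+1,l)-\varphi(j,l)\le\log(1-y^k+k^2/R).$$
In particular, the increments in $l$ are bounded. Hölder's inequality gives $(1-y^k)(1-w^k)^{k-1}\le(1-qy)^k$. With $c=-(k-1)\log(1-w^k)$, it follows that
$$\varphi(j+1,l)-\varphi(j,l)\le k[\varphi(j,l+1)-\varphi(j,l)]+c+O(1/R).\tag{8}$$

Put $n=\lceil\sqrt N\rceil$, $J=M-2n$, and $\psi(j,l)=n^{-1}\sum_{i=0}^{n-1}\varphi(j,l+i)$. The second differences of $\psi$ in $l$ are $O(1/n)$. Averaging (8) therefore gives, for $j<J$,
$$\psi\big(j+1,k(J-j-1)\big)\le\psi\big(j,k(J-j)\big)+c+O(1/n),$$
since $R\ge n$ at every point used. Summing over $j$,
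$$\varphi(M,0)\le\varphi(J,0)\le\psi(J,0)+O(n)\le\varphi(0,kM)+cM+O(\sqrt N).$$
Finally $\varphi(0,kM)=\sum_i\log z(d_i)$, and (6) gives the claim. ∎

### 2.3 Average over the occurrences

Let $\chi=\mathbb E_\pi[(L-1)^2/\max(1,L)]$. It is positive by (7).

**Proposition 2.** *For $0\le s\le1$,*
$$\Omega\le s\omega-\tfrac12s(1-s)\chi .$$
*In particular $\Omega\le\omega$, with strict inequality if $\omega>-\chi/2$.*

*Proof.* A probability is at most its $s$-th power. The occurrence numbers have law $\pi^{\otimes N}$ conditioned on their sum, an event of probability $\Theta(N^{-1/2})$. Proposition 1 thus yields $\Omega\le s\omega+\log\mathbb E_\pi L^s$. For $r>0$,
$$sr+1-s-r^s=s(1-s)\int_1^r(r-y)y^{s-2}dy\ \ge\ s(1-s)\frac{(r-1)^2}{2\max(1,r)},$$
because $y^{s-2}\ge1$ for $y\le1$ and $y^{s-2}\ge y^{-3}$ for $y\ge1$. Hence $\mathbb E_\pi L^s\le1-s(1-s)\chi/2$. For the strict inequality, take $s$ slightly below 1. ∎

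## 3. Lower bound from rigid covers

This Section counts satisfiable formulæ through the frozen parts of their clusters. Throughout, assume
$$\alpha\ge2^k\log2-1,\qquad\gamma\ge\gamma_0,\tag{9}$$
where $\gamma_0$ is a large absolute constant. Then $k\le2\gamma$, so $e^{-\gamma}$ times any fixed power of $k\gamma$ is small.

From now on $N\to\infty$ is taken first. Constants in estimates of exponential rates are absolute. The notation $\lesssim$ hides factors polynomial in $N$, which may depend on $k$ and $\alpha$. These factors also absorb the effects of rounding.

### 3.1 Expansion at large $\gamma$

By (2),
$$G/\gamma=(1-\rho)^{k-1}\frac{1-\varepsilon}{1-w^k},\tag{10}$$
which lies between $1-O(ke^{-G})$ and 1. So the larger root lies in $[\gamma-1,\gamma]$, and $\gamma-G=O(k\gamma e^{-\gamma})$.

Let $S=\log2+\alpha\log(1-\varepsilon)$ be the annealed entropy. Then
$$\omega-S=\log\left(1-\tfrac12e^{-G}\right)-G\rho+\alpha\log\left(1+\frac{1-(1-\rho)^k}{2^k-1}\right).\tag{11}$$
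The last term is $\gamma\rho+O(k\gamma\rho^2)$. Consequently
$$\rho\le e^{-\gamma},\qquad\omega\ge S-e^{-\gamma}.\tag{12}$$
Put $\delta=10e^{-\gamma}$ and $f=\lfloor(1-\rho)N\rfloor$.

### 3.2 Covers and soft sets

Under a partial assignment $\tau$, each position of a clause is true, false or free. The clause is:

- *forbidden* if it has no true position and at most one free position;
- *supporting* if it has one true position and $k-1$ false ones, in which case it supports the variable in the true position;
- *neutral* otherwise.

A *cover* will be a partial assignment of exactly $f$ variables under which no clause is forbidden and every assigned variable is supported.

A nonempty set $U$ of assigned variables is *soft* if every clause supporting a variable of $U$ has a variable of $U$ in a false position. A cover is *rigid* if it has no soft set of size at most $2\delta N$. It is *good* if it is rigid and extends to a solution. Let $Y$ be the number of good covers. For any event $\mathcal A$,
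$$P_M\ge\mathbb E[Y;\mathcal A]-\mathbb E[Y(Y-1);\mathcal A].\tag{13}$$

**Lemma 1.** *Solutions extending distinct good covers differ on more than $\delta N$ variables.*

*Proof.* Suppose $\tau\neq\tau'$ have extensions within distance $\delta N$. Let $U$ be the set of variables assigned by $\tau$ which $\tau'$ leaves free or assigns differently. Then $0<|U|\le2\delta N$. A clause supporting a variable of $U$ under $\tau$, with no variable of $U$ in a false position, would be forbidden under $\tau'$. So $U$ is soft, contradicting rigidity. ∎

### 3.3 Average number of good covers

Fix $\tau$ with $f$ assigned variables. A random clause is forbidden with probability $p=w^k+k\rho w^{k-1}$. Draw a Poisson number $T$ of clauses, with mean $\alpha'N$, and let $\mathbb P_\tau$ be the law conditioned on $\tau$ being a cover. The conditioning event has probability $e^{-\alpha'pN}(1-e^{-G})^f$.

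Under $\mathbb P_\tau$, the neutral clauses still form a Poisson process. Independently, each assigned variable $i$ has $m_i$ supporting clauses, where $m_i$ is Poisson of mean $G$ conditioned to be positive.

With $H$ the binary entropy, (3) and (4) give
$$\omega=H(\rho)+(1-\rho)\log\big[2(1-e^{-G})\big]-\alpha'p+\Big[\alpha'-\alpha+\alpha\log\frac\alpha{\alpha'}\Big].\tag{14}$$
The last bracket is the exponential cost for a Poisson variable of mean $\alpha'N$ to equal $M$. Hence, for any $\mathcal A$ invariant under reordering the clauses and under permuting and negating the variables,
$$\mathbb E[Y;\mathcal A]\gtrsim e^{N\omega}\,\mathbb P_\tau[\tau\text{ good},\,T=M,\,\mathcal A].\tag{15}$$

**Lemma 2.** *For some $c=c(k,\alpha)>0$, $\ \mathbb P_\tau[\tau\text{ good},\,T=M]\ge cN^{-1/2}$.*

*Proof.* By (4), up to $O(1/N)$,
$$\mathbb E_\tau T/N=\alpha'(1-p-kw^k)+\frac{(1-\rho)G}{1-e^{-G}}=\alpha .$$
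The local limit theorem gives $\mathbb P_\tau[T=M]=\Theta(N^{-1/2})$. Except with exponentially small probability, at most $2Ge^{-G}f$ variables have $m_i=1$. Condition on values of the $m_i$ with this property, and on $T=M$.

The false positions of the supporting clauses hold independent uniform assigned variables. For $j\le2\delta N$, the expected number of soft sets of size $j$ is therefore at most
$$\frac1{j!}\Big(\sum_i(kj/f)^{m_i}\Big)^j\le\big(2ekGe^{-G}+ek^2j/f\big)^j\le4^{-j}.$$
So $\tau$ is rigid with probability at least $2/3$.

A clause with no true position has at least two free ones. Join the variables in its first two free positions by an edge. A neutral clause produces an edge with probability $O(k^2\rho^2\varepsilon)$. With probability tending to 1, we obtain $O(k\gamma\rho^2)N$ independent uniform edges on $N-f\ge\rho N$ vertices.

This random multigraph is subcritical, so with probability tending to 1 each component has at most one cycle. The edges can then be given distinct endpoints, and each clause can be satisfied using its own variable. Thus $\tau$ extends to a solution. ∎

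### 3.4 Pairs of solutions

Call a pair of assignments *central* if their distance is within $N/k$ of $N/2$.

**Lemma 3.** *Under (9), the following hold.*

(a) *The expected number of non-central pairs of solutions at distance at least $\delta N$ is $\lesssim e^{N(S-\delta)}$. If $\gamma\ge5k$, central pairs may be included in this bound.*

(b) *If $\gamma<5k$, the expected number of central pairs of solutions is $\lesssim e^{N(2S+O(k^2\varepsilon^2))}$.*

(c) *The expected number of solutions having a soft set of size between $\delta N$ and $2\delta N$ is $\lesssim e^{N(S-\delta)}$.*

*Proof.* Pairs at distance $yN$ contribute $\lesssim e^{N(S+g(y))}$, where
$$g(y)=H(y)+\alpha\log\Big(1-\frac{1-(1-y)^k}{2^k-1}\Big)\le H(y)-\frac\gamma k\big(1-(1-y)^k\big).$$
For $\delta\le y\le1/(4k)$,
$$g(y)\le H(y)-\gamma y(1-y)^{k-1}\le y\,[1-\log y-\gamma+k\gamma y]\le-\delta,\tag{16}$$
because the bracket is convex and at most $-1$ at both endpoints.

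For $y\ge1/(4k)$ we have $g(y)\le H(y)-\gamma/(5k)$. This is below $-\delta$ if $\gamma\ge5k$, and also if $y\le1/100$. In the remaining case $k>\gamma/5$ is large and $\gamma/k\ge\log2-\varepsilon$. For non-central pairs we then get
$$g(y)\le-2/k^2+\varepsilon+5(0.99)^k\le-\delta .$$
This proves (a).

For (b), note that $g(1/2)=S$. For $|\xi|\le1/k$,
$$g(1/2+\xi)\le S-2\xi^2+O(k\varepsilon|\xi|)\le S+O(k^2\varepsilon^2).$$

For (c), fix an assignment and a set of $yN$ variables. A random clause satisfied by the assignment prevents the set from being soft with probability $ky(1-y)^{k-1}/(2^k-1)$. The claim follows from (16). ∎

### 3.5 Existence of the transition

*Proof of Theorem 1.* Choose one extension of each good cover. By Lemma 1, $Y(Y-1)$ is at most the number of ordered pairs of solutions at distance greater than $\delta N$.

For fixed $k$ and large $\alpha$, Lemma 3(a) and (12) show that $\mathbb E[Y(Y-1)]$ is exponentially smaller than $e^{N\omega}$. By (15) and Lemma 2, $\mathbb EY\gtrsim e^{N\omega}$. So (13) gives $\Omega\ge\omega$, and Proposition 2 gives equality. Hence $\alpha_{\rm u}<\infty$.

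Since $\Omega\le0$, we have $\alpha_{\rm u}\ge\alpha_{\rm a}>\alpha_{\min}$. By continuity $\Omega(\alpha_{\rm u})=\omega(\alpha_{\rm u})$. Proposition 2 forces this value to be at most $-\chi/2<0$, so $\alpha_{\rm u}>\alpha_{\rm a}$. It also gives $\Omega(\alpha_{\rm a})<0$, so $\alpha_{\rm s}<\alpha_{\rm a}$.

If $\Omega$ were analytic at $\alpha_{\rm u}$, it would agree with $\omega$ in a neighbourhood of that point. This contradicts the definition of $\alpha_{\rm u}$. ∎

For large $k$, the same argument shows that
$$\Omega=\omega\quad\text{for all }\alpha\ge2^k\log2+1.\tag{17}$$
Indeed, in this range $S\le-(1+\frac12\log2)\varepsilon$ and $e^{-\gamma}\le\varepsilon$. By (12), the exponent in Lemma 3(b) is then also smaller than $\omega$.

## 4. The transition at large $k$

Closer to the threshold, $\mathbb E[Y(Y-1)]$ is inflated by formulæ with unusually large biases. I shall remove them by applying (13) to the events
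$$\mathcal A_s=\{Q\le(\lambda+s\gamma^2)N\},\qquad Q=\sum_i(d_i^+-d_i^-)^2 .$$
In this Section $|\alpha-2^k\log2|\le1$, and $o(\cdot)$ refers to $k\to\infty$, uniformly in $\alpha$. In this range
$$\gamma=k\log2+O(k\varepsilon),\qquad G\sim\gamma,\qquad\rho\sim\varepsilon/2,\qquad\gamma^4/(4\lambda^2)\sim D .$$

### 4.1 Expansion of the upper bound

By (10), $\gamma-G=(k-1)\gamma\rho+O(k^3\varepsilon^2)$. Up to $O(\varepsilon^2)$, the three terms of (11) are therefore
$$-\tfrac12e^{-\gamma}-(k-1)\gamma\rho^2,\qquad-\gamma\rho+(k-1)\gamma\rho^2,\qquad\gamma\rho-\tfrac12(k-1)\gamma\rho^2 .$$
Their sum is $-\varepsilon/2-(\log2)k^2\varepsilon^2/8+O(k\varepsilon^2)$. If $\alpha=2^k\log2-(1+\log2)/2+y$, then $S=\varepsilon/2-y\varepsilon+O(\varepsilon^2)$. With (5) we obtain, throughout the range,
$$\omega(\alpha_x)=(1-2x)D+O(k\varepsilon^2).\tag{18}$$
In particular $\omega=O(\varepsilon)$.

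To estimate $\chi$, let $\phi=\Delta^2/\lambda-1$. By Paragraph 2.1, $\mathbb E_\pi\phi^2\to2$, and the fourth moment of $\phi$ is bounded under both $\pi$ and $\pi^*$. Cauchy–Schwarz gives $\mathbb E_\pi[\phi^2|L-1|]=O(\sqrt\chi)$. A second application, with (7), gives
$$(4+o(1))D=\big(\mathbb E_\pi[\phi(L-1)]\big)^2\le\chi\,\mathbb E_\pi[\phi^2\max(1,L)]\le\chi\big(2+o(1)+O(\sqrt\chi)\big).$$
Thus $\chi\ge(2-o(1))D$. Proposition 2 with $s=x$ now yields
$$\Omega(\alpha_x)\le-(x^2+o(1))D\qquad(0\le x\le1).\tag{19}$$

### 4.2 One cover with reduced biases

**Lemma 4.** *Fix $s$ and let $k$ be large. If $s>1$, then $\mathbb E[Y;\mathcal A_s]\gtrsim e^{N\omega}$. If $0<s<1$, then*
$$\mathbb E[Y;\mathcal A_s]\gtrsim e^{N[\omega-((1-s)^2+o(1))D]}.$$

*Proof.* **Typical biases.** Work under $\mathbb P_\tau$, and leave aside the true positions of supporting clauses. Each literal then has an asymptotically Poisson number of occurrences, with mean $(\alpha'k/2)(1-q)$.

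For a true or free literal, this holds because the only excluded case is that the other $k-1$ positions are false. For a false literal, excluding the clauses with one free position and no true one subtracts a further $(k-1)\rho w^{k-2}$ from $1-q$. Conditioning the supports to be nonempty adds $(k-1)w^{k-1}/(e^G-1)$. These two corrections cancel by (4).

The occurrences of a uniform variable thus converge to $\pi^*$ as $N\to\infty$, together with their moments. By (7), $\mathbb E_\tau Q/N\to\lambda+(1+\rho)G^2$.

The variance of $Q$ is at most linear in $N$. To see this, apply the Efron–Stein inequality to the $f$ groups of supporting clauses and to $N$ independent equal parts of the neutral process. Resampling one of them changes $Q$ by an amount whose second moment is bounded in $N$.

Let $\mathcal G$ record $T$, the value (true, false or free) of every position, all literals of supporting clauses, and all free literals. Then $\mathcal G$ determines whether $\tau$ is good. The unrevealed positions, say $\mu^+f$ true and $\mu^-f$ false ones, hold independent uniform assigned variables. By Lemma 2 and Chebyshev's inequality, with probability of order $N^{-1/2}$ we have simultaneously
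$$\tau\text{ good},\quad T=M,\quad\mu^\pm=(1+o(1))\lambda/2,\quad\mathbb E_\tau[Q\mid\mathcal G]\le\big(\lambda+(1+o(1))\gamma^2\big)N .$$
Fix such a $\mathcal G$. If $s>1$, Markov's inequality shows that the conditional probability of $\mathcal A_s$ is bounded below independently of $N$. The first claim follows from (15).

**Reduction to a variance.** Let $Z_i$ be the number of unrevealed true positions holding variable $i$, minus the number of false ones. Put
$$\bar Z=\mu^+-\mu^-,\qquad V=\mu^++\mu^-,\qquad W=\sum_i(Z_i-\bar Z)^2 .$$
Up to sign, the bias of $i$ is $Z_i$ plus a quantity determined by $\mathcal G$. The $Z_i$ are exchangeable given $W$, so the cross terms in $Q$ have mean zero, and
$$\mathbb E_\tau[Q\mid\mathcal G,W]=\mathbb E_\tau[Q\mid\mathcal G]+W-V(f-1).$$
Fix $u>1-s$. By Markov's inequality and (15), it suffices to prove
$$\mathbb P_\tau[W\le(V-u\gamma^2)f\mid\mathcal G]\ge e^{-(u^2+o(1))DN}\tag{20}$$
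and then let $u$ decrease to $1-s$.

**Change of measure.** Let $\nu_0$ be the law of independent Poisson variables $n^\pm$ with means $\mu^\pm$. Put
$$\xi^\pm=\frac{n^\pm-\mu^\pm}{\sqrt{\mu^\pm}},\qquad\phi_0=\frac{(n^+-n^--\bar Z)^2}V-1,$$
and let $I$ be the indicator of $\{|\xi^+|,|\xi^-|\le k\}$. Let $\phi_1$ be $I\phi_0$ minus its orthogonal projection, in $L^2(\nu_0)$, on the span of $I$, $I\xi^+$ and $I\xi^-$.

Then $\phi_1$ is orthogonal to $1$, $n^+$ and $n^-$. As $k\to\infty$ the $\xi^\pm$ become Gaussian, with convergence of moments, so the projection coefficients tend to zero. Hence $\sup|\phi_1|=O(k^2)$, and both $\mathbb E\phi_1^2$ and $\mathbb E\phi_0\phi_1$ tend to 2.

Choose $\eta$ so that $n^+-n^-$ has variance $V-u\gamma^2-1$ under $\nu=(1-\eta\phi_1)\nu_0$. Then $\eta\sim u\gamma^2/(2\lambda)=O(k\varepsilon)$. So $\nu$ is a probability law with means $\mu^\pm$, and $\nu\ge\nu_0/2$. Its relative entropy with respect to $\nu_0$ is $(1+o(1))\eta^2=(u^2+o(1))D$.

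Under $\nu^{\otimes f}$, the two totals equal $\mu^\pm f$ with probability $\Theta(1/N)$, by the local limit theorem. Linear deviations of $W$ or of the log-likelihood ratio from their means have probability $O(N^{-2})$, by a fourth moment bound. The actual counts have law $\nu_0^{\otimes f}$ conditioned on these totals. Changing measure back to $\nu_0^{\otimes f}$ therefore gives (20). ∎

### 4.3 Two covers with reduced biases

**Lemma 5.** *For fixed $0<s<2$ and large $k$,*
$$\mathbb E[Y(Y-1);\mathcal A_s]\lesssim e^{N[2\omega+(2-(2-s)^2+o(1))D]}+e^{N(\omega-\varepsilon)}.$$

*Proof.* By Lemmas 1 and 3(a) and by (12), pairs of good covers whose chosen extensions are not central are accounted for by the second term.

For the other pairs $(\tau,\tau')$, consider the variables assigned by both. Let $A$ be the set on which they agree and $B$ the set on which they disagree. Then
$$|A|=(\tfrac12+\xi)f,\qquad\xi=O(1/k),\qquad|A|+|B|=(1-O(\varepsilon))N .$$
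We sum over all pairs of partial assignments of this kind. Let $\mathcal C$ be the event that both are covers. Let $\mathcal C_0\supset\mathcal C$ be the event that no clause is forbidden under either.

**Number of pairs.** Use a Poisson number of clauses with mean $\alpha''N$, where $\alpha''=\alpha/(1-w^k)^2$. A clause is entirely false under both assignments with probability $w^k(1/2+\xi)^k$. The other clauses forbidden under both have total probability $O(k\varepsilon^3)$. So $\mathcal C_0$ has probability $e^{-\alpha''(2p-p_2)N}$, with
$$p_2=\varepsilon^2\big(1+2k\xi+O(k^2\xi^2+k\varepsilon)\big).$$

Let $\mathcal E$ and $\mathcal E'$ be the events that all assigned variables are supported under $\tau$ and under $\tau'$ respectively. Each has probability $(1-e^{-G''})^f$, where $G''=G/(1-w^k)=G+O(k\varepsilon)$. They are increasing events, so conditioning on $\mathcal C_0$ does not increase the probability of $\mathcal E\cap\mathcal E'$.

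A Poisson process conditioned to be nonempty is dominated by the unconditioned process plus one independent point. Given $\mathcal E$, the formula is thus dominated by an unconditioned one plus one random $\tau$-supporting clause for each assigned variable.

Each extra clause is supporting under $\tau'$ with probability $O(k\varepsilon)$, since at least $k-2$ of its false positions must remain false. When it is, it removes at most one of the $f$ requirements of $\mathcal E'$, which gains a factor $1+O(\varepsilon)$. Hence
$$\mathbb P[\mathcal E\cap\mathcal E']\le(1-e^{-G})^{2f}e^{O(k\varepsilon^2)N}.$$

By Hoeffding's inequality, for given $\tau$ and $\xi$ there are at most $\binom Nf2^fe^{N(-2\xi^2+O(\varepsilon|\xi|))}$ choices of $\tau'$. Now return to exactly $M$ clauses, by dividing by the Poisson probability of $M$, and compare with (14). The exponential rate of the sum exceeds $2\omega$ by at most
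$$\alpha''(\varepsilon^2-2w^kp+w^{2k})+O(k\varepsilon^2)+\max_\xi\Big[-2\xi^2+2k\varepsilon\xi\log2+O(k^2\varepsilon\xi^2+\varepsilon|\xi|)\Big].$$
Here I used $\alpha''-\alpha'=\alpha''w^k$ and $\alpha''-2\alpha'+\alpha=\alpha''w^{2k}$. Both $p$ and $w^k$ equal $\varepsilon+O(k\varepsilon^2)$, so the first term is $O(k\varepsilon^2)$. The maximum is $(2+o(1))D$. With exactly $M$ clauses we therefore have
$$\sum_{\tau,\tau'}\mathbb P[\mathcal C]\lesssim e^{N[2\omega+(2+o(1))D]},\qquad\sum_{\tau,\tau'}\mathbb P[\mathcal C_0]\lesssim e^{O(\varepsilon)N}.\tag{21}$$
The second bound is obtained by omitting the support conditions.

**Types of positions.** The *type* of a position is its pair of values under $\tau$ and $\tau'$. Types TT and FF hold variables of $A$, and types TF and FT hold variables of $B$. Call a position *special* if it is the true position of a supporting clause under either assignment.

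Given $\mathcal C_0$, the $M$ clauses are independent, and each is conditioned on an event of probability $1-O(\varepsilon)$. A clause with a TT position is never forbidden. Given that a specified position is FF, the clause is forbidden under $\tau$ or $\tau'$ with probability $(4+o(1))\varepsilon$. For TF or FT this probability is $O(\varepsilon)$.

Consequently, per variable of $A$ or $B$, each of the two corresponding types has expected count $\lambda/2+O(k)$. The expected excess of TT over FF is $(2+o(1))\gamma|A|$. The expected number of special positions is $O(k)N$.

Call the formula *regular* if the four type counts and the number of special positions are within $k^{3/4}N$ of these expectations. One clause contributes at most $k$ to each count, with variance $O(k)$. Bernstein's inequality gives
$$\mathbb P[\text{not regular}\mid\mathcal C_0]\le10\,e^{-c\sqrt k\,\varepsilon N}$$
for an absolute $c>0$. By (21), and since $\omega=O(\varepsilon)$, irregular formulæ contribute $\lesssim e^{N(\omega-\varepsilon)}$.

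**Cost of reducing the biases.** Reveal all types and the literals in the special positions. This determines $\mathcal C$ and regularity; suppose both hold. The remaining positions are independent and uniform within their types. At polynomial cost, replace their multinomial counts by independent Poisson counts.

Up to sign, the bias of $i\in A$ is then $h_i+Z_i$. Here $h_i$ is a revealed integer, and the $Z_i$ are independent copies of a difference $Z$ of two Poisson variables, of variance $\lambda+O(k)$. The same description holds on $B$. The average of $h_i+\mathbb EZ$ is $(2+o(1))\gamma$ on $A$ and $O(k)$ on $B$.

Take $\theta=(2-s)\gamma^2/(2\lambda^2)$. Convolution preserves log-concavity of sequences on $\mathbb Z$, so $h\mapsto\log\mathbb Ee^{-\theta(h+Z)^2}$ is concave. By Jensen's inequality, we obtain an upper bound by replacing all the $h_i$ of a class by one of the two integers nearest their average.

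For such an integer $h$, the mean $m=h+\mathbb EZ$ is $O(k)$. The fourth moment of $h+Z$ is $(3+o(1))\lambda^2$ and its sixth moment is $O(\lambda^3)$. Since $\theta\lambda\to0$,
$$\log\mathbb Ee^{-\theta(h+Z)^2}=-\theta\big(\lambda+m^2+O(k)\big)+(1+o(1))\theta^2\lambda^2 .$$
Sum over $A\cup B$ and discard the other variables, whose contribution to $Q$ is nonnegative. Using $|A|\sim N/2$ and $\lambda\varepsilon=O(k)$, we get
$$\mathbb Ee^{-\theta Q}\lesssim\exp\big\{N[-\theta(\lambda+2\gamma^2)+\theta^2\lambda^2+o(D)]\big\}.$$
By Markov's inequality, the conditional probability of $\mathcal A_s$ is $\lesssim e^{-((2-s)^2+o(1))DN}$. Multiplying by the first bound in (21) completes the proof. ∎

### 4.4 Location of the transition

*Proof of Theorem 2.* Let $0<s<x\le1$ and $\alpha=\alpha_x$. By (18), the first exponent in Lemma 5 minus the exponent in Lemma 4 equals
$$\omega+(2s-1+o(1))D=2(s-x+o(1))D<0 .$$
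The second term in Lemma 5 is also negligible, because $D=o(\varepsilon)$. So (13) gives $\Omega\ge\omega-((1-s)^2+o(1))D$. Letting $s$ increase to $x$ gives $\Omega(\alpha_x)\ge-(x^2+o(1))D$, which matches (19). The case $x=0$ is immediate.

Now fix $0<\eta<1$, let $\alpha_{1+\eta}\le\alpha\le2^k\log2+1$, and take $s=1+\eta/2$. By (18), $\omega\le-(1+2\eta+o(1))D$. The first exponent in Lemma 5 is therefore at most $\omega-(\eta+o(1))D$. For large $k$, Lemma 4, (13) and Proposition 2 give $\Omega=\omega$ exactly. With (17), this proves $\alpha_{\rm u}\le\alpha_{1+\eta}$, and (18) gives the stated limit for $x>1$.

Finally, (18) and (19) give $\omega-\Omega\ge(\eta^2+o(1))D>0$ at $\alpha_{1-\eta}$. Hence $\alpha_{\rm u}\ge\alpha_{1-\eta}$ for large $k$. ∎

### 4.5 The order parameter

*Proof of Theorem 3.* For the values of $M$ considered, Theorem 2 and monotonicity give $P_M\ge e^{-O(D)N}$, with a constant depending on $x_2$. The configurations counted in Lemma 3(a) and (c) occur with probability at most $e^{-\varepsilon N}$, uniformly in $M$. They are therefore absent with $\mathcal P_{\rm Sat}$-probability tending to 1.

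Suppose they are absent and the formula is not split. Fix a solution $\sigma$. Every other solution differs from $\sigma$ on fewer than $\delta N$ variables, and the set of these variables is soft for $\sigma$. Unions of soft sets are soft, and no soft set has size between $\delta N$ and $2\delta N$. Adding the difference sets one at a time, we see that their union has size less than $\delta N\le11\varepsilon N$. So the formula is frozen.

A frozen formula has $b^k=1-o(1)$, and a split one has $b^k=o(1)$. By (1),
$$-\log(P_{M+1}/P_M)=\varepsilon\big(\mathcal P_{\rm Sat}[\text{frozen}]+o(1)\big).$$
Sum over the $2D(x_2-x_1)N/\varepsilon+O(1)$ values of $M$. By Theorem 2, the left side sums to $2DN\big(\int_{x_1}^{x_2}\min(x,1)\,dx+o(1)\big)$. ∎

## 5. Discussion and perspectives

The proofs suggest the following picture at large $k$. A formula can improve its chances of being satisfiable by having unusually biased literals, at a cost quadratic in the excess of $Q$. For $x<1$, the cheapest choice is an excess $x\gamma^2N$, which to leading order brings the formula back to its own threshold. One planted cover produces an excess of only $\gamma^2N$. For $x>1$ it is cheaper to stop there and pay directly for the presence of a single cluster. A related change of regime governs the moments of the Random Energy Model [17].

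Three points remain open. For fixed $k$, I have not determined $\alpha_{\rm u}$ or the order of the transition, nor excluded further singularities between $\alpha_{\rm s}$ and $\alpha_{\rm u}$. Proposition 2 uses only occurrence numbers, and I conjecture that $\alpha_{\rm u}$ is the point where $-\omega$ equals the large deviation cost of the entire local structure of the formula under $\mathbb P_\tau$. Finally, Theorem 3 involves an average over $M$, which should be unnecessary.
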